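\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\mmse}{\mathrm{mmse}}
\renewcommand{\bar}{\overline}
\renewcommand{\leq}{\leqslant}
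\renewcommand{\geq}{\geqslant}

\begin{document}

\title[A short proof of overlap concentration]{A short proof of overlap
concentration at differentiable points in optimal Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Issa proved that, in the inference of finite-rank tensors with an
additional linear channel, the overlap concentrates at every interior point
where the limit free energy is differentiable. They also identified the limits
of the mean-square errors and showed that the limit free energy is twice
differentiable at low signal-to-noise ratio. We give a short proof of their
whole theorem. The main step is to vary the matrix of the linear channel in all
directions, symmetric or not. By the Bayes rule, the resulting gradient of the
Hamiltonian determines the overlap up to an error of order $N^{-1/2}$, and
concentration follows from one Chernoff bound.
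\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In optimal Bayesian inference, the quality of reconstruction is measured by the
overlap between the signal and a sample from the posterior. For signals of rank
larger than one, the overlap is a matrix that need not be symmetric, which is a
known obstacle to proving that it concentrates. Barbier~\cite{Barbier} obtained
concentration on average over a small Gaussian side channel. For finite-rank
tensor models, Chen and Issa~\cite{CI} obtained it without averaging, at each
positive definite value $h$ of the channel parameter where the limit free
energy is differentiable.

Both arguments start from the gradient of the Hamiltonian in $h$. This gradient
is a symmetric matrix, and much of the work goes into recovering the overlap
from it. The purpose of this note is to show that the work disappears with a
different gradient. Write the side channel as $\bar Y=Xb+Z$, with signal $X$
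and noise $Z$, and let $b$ range over \emph{all} square matrices. At a
configuration $\bx$, the gradient of the Hamiltonian in $b$ is
\begin{equation}\label{e.idea}
    X^\T\bx\,b+\bx^\T\big(\bar Y-\bx b\big).
\end{equation}
The first term is the unnormalized overlap times $b$. If $\bx$ is drawn from
the posterior, the second term has the law of $X^\T Z$, which is of lower
order. Since the Hamiltonian is quadratic in $b$, the exponential moments
of~\eqref{e.idea} are controlled by increments of the free energy, and a
Chernoff bound concludes.

The other statements in the theorem of~\cite{CI} also have short proofs. We
read the limits of the mean-square errors from that of the overlap, and we get
the short-time regularity from a fixed-point equation for the maximizer in the
Hopf formula.

\subsection{Setting and the main result}

Let $\R_+=[0,\infty)$. For matrices of equal size, set
$a\cdot b=\operatorname{tr}(a^\T b)$ and $|a|=\sqrt{a\cdot a}$. The sets of
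symmetric, positive semi-definite, and positive definite $D\times D$ matrices
are $S^D$, $S^D_+$, and $S^D_{++}$. At a boundary point of its domain, a
function is called differentiable if it has a first-order expansion within the
domain.

The model is that of~\cite{CMX,CI}. Fix positive integers $D,\sfp,m$ and a
matrix $A\in\R^{D^\sfp\times m}$. For each $N$, the signal $X\in\R^{N\times D}$
has law $P_N$. Given $(t,h)\in\R_+\times S^D_+$, one observes
\begin{equation*}
    Y=\sqrt{\frac{2t}{N^{\sfp-1}}}\,X^{\otimes\sfp}A+W,
    \qquad \bar Y=X\sqrt{2h}+Z.
\end{equation*}
Here $\otimes$ is the Kronecker product, $X,W,Z$ are independent, and the
entries of $W$ and $Z$ are independent standard Gaussians. The Hamiltonian and
the free energy are
\begin{align*}
    H_N(t,h,\bx)&=\sqrt{\frac{2t}{N^{\sfp-1}}}\,(\bx^{\otimes\sfp}A)\cdot Y
    -\frac{t}{N^{\sfp-1}}|\bx^{\otimes\sfp}A|^2
    +(\bx\sqrt{2h})\cdot\bar Y-\frac12|\bx\sqrt{2h}|^2,\\
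    F_N(t,h)&=\frac1N\log\int e^{H_N(t,h,\bx)}\,\mathrm{d}P_N(\bx),
    \qquad \bar F_N=\E F_N.
\end{align*}
Let $\la\cdot\ra=\la\cdot\ra_{N,t,h}$ be the average over $\bx$ under the
probability measure proportional to $e^{H_N(t,h,\bx)}\mathrm{d}P_N(\bx)$. This
measure is the conditional law of $X$ given $(Y,\bar Y)$. We write $\PP$ for
the joint law of $(X,W,Z,\bx)$, whose expectation is $\E\la\cdot\ra$.
Conditioning on $(Y,\bar Y)$ gives the Nishimori identity in the form
\begin{equation}\label{e.nishimori}
    (\bx,\bar Y)\text{ and }(X,\bar Y)\text{ have the same law under }\PP.
\end{equation}

The hypotheses are those of~\cite{CI}:
\begin{itemize}
    \item[(H1)] almost surely, all entries of $X$ belong to $[-1,1]$;
    \item[(H2)] $\bar F_N(0,\cdot)$ has a continuously differentiable pointwise
    limit $\psi:S^D_+\to\R$;
    \item[(H3)] $\E\sup_K|F_N-\bar F_N|^2\to0$ for each compact
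    $K\subseteq\R_+\times S^D_+$.
\end{itemize}
They hold, with $\psi=\bar F_1(0,\cdot)$, in the following special case
(see~\cite[Section~1.1]{CMX}):
\begin{itemize}
    \item[(HS)] the rows $X_1,\dots,X_N$ of $X$ are independent, with a common
    law $P_1$ on $[-1,1]^D$ that does not depend on $N$.
\end{itemize}

For $q\in\R^{D\times D}$, put $\sH(q)=(AA^\T)\cdot q^{\otimes\sfp}$. By
$\nabla\sH$ we mean the gradient of the restriction of $\sH$ to $S^D$. For
$q\in S^D_+$, put $\psi^*(q)=\sup_{y\in S^D_+}\{q\cdot y-\psi(y)\}$. The next
result defines the function that the main theorem is about. It is also the
starting point of~\cite{CI}, and it is the only result on the model that our
proofs quote.

\begin{theorem}[{\cite[Theorem~1.1 and Lemma~2.1]{CMX}}]\label{t.limit}
Under {\rm(H1)--(H3)}, the functions $\bar F_N$ converge pointwise on
$\R_+\times S^D_+$ to a Lipschitz function $f$, given by the Hopf formula
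\begin{equation}\label{e.hopf}
    f(t,h)=\sup_{q\in S^D_+}\big\{q\cdot h-\psi^*(q)+t\sH(q)\big\}.
\end{equation}
\end{theorem}

Note that $f(0,\cdot)=\psi$ by (H2). The overlap and the two minimal
mean-square errors are
\begin{gather*}
    Q=\frac1N X^\T\bx,\qquad
    \MMSE_N(t,h)=\frac1N\E\big[(X-\la\bx\ra)^\T(X-\la\bx\ra)\big],\\
    \mmse_N(t,h)=\frac1{N^\sfp}\E\big|X^{\otimes\sfp}A
    -\la\bx^{\otimes\sfp}A\ra\big|^2.
\end{gather*}
We prove the following statement, which is~\cite[Theorem~1.3]{CI}.

\begin{theorem}\label{t.main}
Suppose that {\rm(H1)--(H3)} hold and fix $t>0$. Lebesgue-almost every
$h\in S^D_+$ is positive definite and is a point of differentiability of
$f(t,\cdot)$. For every $h$ with these two properties, $\partial_tf(t,h)$
exists and:
\begin{enumerate}
    \item the supremum in~\eqref{e.hopf} is attained at $\nabla_hf(t,h)$ and
    nowhere else;
    \item $\E\la|Q-\nabla_hf(t,h)|\ra_{N,t,h}\to0$ as $N\to\infty$;
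    \item if {\rm(HS)} holds, then, as $N\to\infty$,
    \begin{align*}
        \MMSE_N(t,h)&\to\E[X_1^\T X_1]-\nabla_hf(t,h),\\
        \mmse_N(t,h)&\to(AA^\T)\cdot\big(\E[X_1^\T X_1]\big)^{\otimes\sfp}
        -\partial_tf(t,h).
    \end{align*}
\end{enumerate}
Furthermore, {\rm(HS)} implies that
\begin{equation}\label{e.psi}
    \text{$\psi$ is twice differentiable on $S^D_+$, with $\nabla\psi$ and
    $\nabla^2\psi$ bounded.}
\end{equation}
Whenever~\eqref{e.psi} holds, $f$ is twice differentiable at every point of
$[0,L^{-1})\times S^D_+$, where
$L=\|\nabla\sH\circ\nabla\psi\|_{\mathrm{Lip}}$ and $0^{-1}=\infty$.
\end{theorem}

\begin{proof}
The first claim follows from Rademacher's theorem, as
$S^D_+\setminus S^D_{++}$ is a null set. Proposition~\ref{p.max} gives Part~(1)
and the existence of $\partial_tf(t,h)$, with value $\sH(\nabla_hf(t,h))$.
Part~(2) is Proposition~\ref{p.overlap}. Inserting these facts into
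Proposition~\ref{p.mmse} gives Part~(3). The last two claims are
Lemma~\ref{l.psi} and Proposition~\ref{p.short}.
\end{proof}

For comparison, the proof of Part~(2) in~\cite{CI} treats the thermal and the
disorder fluctuations of $\nabla_hH_N$ separately, using the convexity of
$\bar F_N$ and second-derivative estimates from~\cite{Mourrat}. It then
improves the convergence from $L^1$ to $L^2$ and transfers it to $Q$ through
inequalities extracted from the proofs in~\cite{Barbier}.
Section~\ref{s.overlap} needs none of these steps. It involves a single sample
from the posterior, no Gaussian integration by parts, and no derivative of
$F_N$ or $\bar F_N$. In Section~\ref{s.short}, one contraction replaces the
global inversion theorem, Brouwer's theorem, the construction of a classical
solution, and the uniqueness of viscosity solutions on the cone. We do not
revisit the complements in~\cite{CI} that lie outside its main theorem, such as
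those on the Hopf--Lax formula.

\subsection{Other related works}

Reeves~\cite{Reeves} gave another approach to the averaged concentration of
matrix overlaps, based on It\^o calculus. In~\cite{GKKZ}, the asymptotic
symmetry of overlaps is derived from the synchronization property of vector
spin glasses. The convergence of the \emph{mean} overlap at differentiable
points is a consequence of convexity; see~\cite{Reeves,RR}.

Taken separately, our tools are classical. Deducing concentration from
differentiability by a Chernoff bound is a standard step in large
deviations~\cite{Ellis}, and Auffinger and Chen~\cite{AC} proved a result of
this kind for disordered Hamiltonians. That the residual of a posterior sample
is distributed as the noise is the principle behind Nishimori's computation of
the internal energy~\cite{Nishimori}. Palomar and Verd\'u~\cite{PV}
differentiated the mutual information with respect to a general channel matrix,
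and their formula corresponds to the expectation of~\eqref{e.idea}. Comparing
the overlap with a gradient of the Hamiltonian is the strategy
of~\cite{Barbier,CI}. What seems to be new is the use of~\eqref{e.idea} before
taking expectations, which makes this comparison immediate.

Section~\ref{s.max} is the envelope argument of Danskin~\cite{Danskin}. The
envelope theorem is also used in~\cite{CI}, and we include a proof to cover the
boundary of the cone. Identities like those of Section~\ref{s.mmse} appear
in~\cite[Section~2.1]{Barbier}. On the whole space, the link between maximizers
of the Hopf formula, characteristics, and short-time differentiability is
studied in~\cite{Hoang}. The map in Lemma~\ref{l.fixed}, and the observation
that it preserves the cone, come from~\cite[Section~5]{CI}.

\section{Maximizers of the Hopf formula}\label{s.max}

Let $\cM(t,h)\subseteq S^D_+$ be the set of maximizers in~\eqref{e.hopf}.

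\begin{proposition}[Maximizers and derivatives]\label{p.max}
Suppose that {\rm(H1)--(H3)} hold, and let $(t,h)\in\R_+\times S^D_+$.
\begin{itemize}
    \item[\rm(a)] The set $\cM(t,h)$ is nonempty and lies in a compact set
    independent of $(t,h)$. If $q_n\in\cM(t_n,h_n)$ and
    $(t_n,h_n,q_n)\to(t,h,q)$, then $q\in\cM(t,h)$.
    \item[\rm(b)] Let $q(t',h')\in\cM(t',h')$ be chosen for all $(t',h')$ near
    $(t,h)$. If this choice is continuous at $(t,h)$, then $f$ is
    differentiable at $(t,h)$, with $\nabla_hf=q$ and $\partial_tf=\sH(q)$
    there.
    \item[\rm(c)] If $h\in S^D_{++}$ and $f(t,\cdot)$ is differentiable at $h$,
    then $\cM(t,h)=\{\nabla_hf(t,h)\}$, and $f$ is differentiable at $(t,h)$
    with $\partial_tf=\sH(\nabla_hf)$ there.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $|q|>\|\psi\|_{\mathrm{Lip}}$, taking $y=sq$ with $s\to\infty$ shows
that $\psi^*(q)=\infty$. So the supremum in~\eqref{e.hopf} can be restricted to
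a fixed compact set. The expression in braces is upper semi-continuous in
$(t,h,q)$, and hence the supremum is attained. For the same reason, its value
at the limit of $(t_n,h_n,q_n)$ is at least $\lim f(t_n,h_n)=f(t,h)$.

(b) Let $q\in\cM(t,h)$ and $q'\in\cM(t',h')$. Using each as a competitor at the
other point, we find
\begin{equation}\label{e.sandwich}
    q\cdot(h'-h)+(t'-t)\sH(q)\leq f(t',h')-f(t,h)
    \leq q'\cdot(h'-h)+(t'-t)\sH(q').
\end{equation}
If $q'\to q$ as $(t',h')\to(t,h)$, the two bounds differ by
$o(|t'-t|+|h'-h|)$.

(c) For $q\in\cM(t,h)$, the first inequality in~\eqref{e.sandwich} shows that
$h'\mapsto f(t,h')-q\cdot h'$ is minimal at the interior point $h$. Thus
$q=\nabla_hf(t,h)$. By (a), any choice of maximizers is then continuous at
$(t,h)$, and (b) applies.
\end{proof}

\section{Limits of the mean-square errors}\label{s.mmse}

\begin{proposition}[From the overlap to the errors]\label{p.mmse}
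Suppose that {\rm(HS)} holds and that $\E\la|Q-q|\ra_{N,t,h}\to0$ for some
deterministic matrix $q$. Then
\begin{equation*}
    \MMSE_N(t,h)\to\E[X_1^\T X_1]-q,\qquad
    \mmse_N(t,h)\to\sH\big(\E[X_1^\T X_1]\big)-\sH(q).
\end{equation*}
\end{proposition}

\begin{proof}
The product rule for Kronecker products gives
$(u^{\otimes\sfp}A)\cdot(v^{\otimes\sfp}A)=\sH(u^\T v)$ for all
$u,v\in\R^{N\times D}$. Set $R=N^{-1}X^\T X$. Since a conditional expectation
is orthogonal to its error,
\begin{align*}
    \MMSE_N(t,h)&=N^{-1}\E\big[X^\T(X-\la\bx\ra)\big]=\E R-\E\la Q\ra,\\
    \mmse_N(t,h)&=N^{-\sfp}\E\big[(X^{\otimes\sfp}A)\cdot
    \big(X^{\otimes\sfp}A-\la\bx^{\otimes\sfp}A\ra\big)\big]
    =\E\sH(R)-\E\la\sH(Q)\ra.
\end{align*}
In probability, $Q\to q$ by assumption and $R\to\E[X_1^\T X_1]$ by the law of
large numbers. The entries of $Q$ and $R$ lie in $[-1,1]$, so we conclude by
bounded convergence.
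\end{proof}

\section{Concentration of the overlap}\label{s.overlap}

\begin{proposition}[Limit of the overlap]\label{p.overlap}
Suppose that {\rm(H1)--(H3)} hold. Let $t\geq0$ and $h\in S^D_{++}$ be such
that $f(t,\cdot)$ is differentiable at $h$, and set $q=\nabla_hf(t,h)$. Then
$\E\la|Q-q|\ra_{N,t,h}\to0$.
\end{proposition}

We keep these assumptions throughout the section and define
\begin{equation*}
    \sigma=\sqrt{2h},\qquad \bz=\bar Y-\bx\sigma,\qquad
    \cL=Q\sigma+\frac1N\bx^\T\bz.
\end{equation*}
Thus $N\cL$ is the matrix~\eqref{e.idea} at $b=\sigma$. By (H1), both $|X|^2$
and $|\bx|^2$ are at most $ND$ almost surely.

\begin{lemma}[The residual is noise]\label{l.residual}
We have $\E\la|\cL-Q\sigma|^2\ra\leq D^2/N$.
\end{lemma}

\begin{proof}
By~\eqref{e.nishimori}, the pair $(\bx,\bz)$ has the law of
$(X,\bar Y-X\sigma)=(X,Z)$. Since $Z$ is standard Gaussian and independent of
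$X$, we get $\E\la|\bx^\T\bz|^2\ra=\E|X^\T Z|^2=D\,\E|X|^2\leq ND^2$.
\end{proof}

\begin{lemma}[Chernoff bound]\label{l.chernoff}
Under $\PP$, the matrix $\cL$ converges to $q\sigma$ in probability.
\end{lemma}

\begin{proof}
For any $b\in\R^{D\times D}$, define
\begin{equation*}
    U(b,\bx)=(\bx b)\cdot(Xb+Z)-\frac12|\bx b|^2,\qquad
    G_N(b)=\frac1N\log\int e^{H_N(t,0,\bx)+U(b,\bx)}\,\mathrm{d}P_N(\bx).
\end{equation*}
Note that $H_N(t,k,\bx)=H_N(t,0,\bx)+U(\sqrt{2k},\bx)$ for every $k\in S^D_+$.
Take a polar decomposition $b=\sqrt{bb^\T}\,O$ with $O$ orthogonal. Then
$G_N(b)$ is $F_N(t,\frac12bb^\T)$ with $Z$ replaced by $ZO^\T$, so these two
variables have the same law. By (H3) and Theorem~\ref{t.limit},
\begin{equation}\label{e.G}
    G_N(b)\to f\big(t,\tfrac12bb^\T\big)\quad\text{in probability, for each }
    b\in\R^{D\times D}.
\end{equation}

For $a\in\R^{D\times D}$, expanding the quadratic function $U(\cdot,\bx)$ gives
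\begin{align*}
    U(\sigma+a,\bx)-U(\sigma,\bx)
    &=(Xa)\cdot(\bx\sigma)+(\bx a)\cdot\bz+(\bx a)\cdot(Xa)-\tfrac12|\bx a|^2\\
    &\geq Na\cdot\cL-2ND|a|^2.
\end{align*}
The exponential of the left side has average
$e^{N(G_N(\sigma+a)-G_N(\sigma))}$ under $\la\cdot\ra$. Hence
\begin{equation}\label{e.moment}
    \la e^{Na\cdot(\cL-q\sigma)}\ra\leq e^{N\Delta_N(a)},\qquad
    \Delta_N(a):=G_N(\sigma+a)-G_N(\sigma)-a\cdot(q\sigma)+2D|a|^2.
\end{equation}
By~\eqref{e.G}, $\Delta_N(a)$ converges in probability to
\begin{equation*}
    \Delta(a)=f\big(t,h+\tfrac12(a\sigma+\sigma a^\T+aa^\T)\big)-f(t,h)
    -a\cdot(q\sigma)+2D|a|^2.
\end{equation*}
As $q$ and $\sigma$ are symmetric, we have
$\frac12q\cdot(a\sigma+\sigma a^\T)=a\cdot(q\sigma)$. The differentiability of
$f(t,\cdot)$ at $h$ therefore gives $\Delta(a)=o(|a|)$ as $a\to0$.

Now fix $a\in\R^{D\times D}$ and $\eps>0$, and choose $s>0$ such that
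$\Delta(sa)<s\eps/2$. On the event $\{\Delta_N(sa)\leq s\eps/2\}$, we apply
Markov's inequality under $\la\cdot\ra$, using~\eqref{e.moment} at $sa$. This
yields
\begin{equation*}
    \PP\big(a\cdot(\cL-q\sigma)\geq\eps\big)
    \leq\PP\big(\Delta_N(sa)>s\eps/2\big)+e^{-Ns\eps/2}
    \xrightarrow[N\to\infty]{}0.
\end{equation*}
To finish, let $a$ run over the standard basis of $\R^{D\times D}$ and its
negatives.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.overlap}]
By the two lemmas, $Q\sigma\to q\sigma$ in probability. Since $\sigma$ is
invertible and $|Q|\leq D$, it follows that $\E\la|Q-q|\ra\to0$.
\end{proof}

\begin{remark}
The tensor structure of $Y$ played no role. Besides (H1)
and~\eqref{e.nishimori}, we only used that $F_N(t,k)$ converges in probability,
for each $k$ near $h$, to a deterministic function of $k$ that is
differentiable at $h$.
\end{remark}

\section{Regularity for short times}\label{s.short}

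We first treat the initial condition for signals with independent rows.

\begin{lemma}\label{l.psi}
Assumption {\rm(HS)} implies~\eqref{e.psi}.
\end{lemma}

\begin{proof}
Take $N=1$, so that $X$, $Z$, and $\bx$ are row vectors. We have
$\psi(h)=\E\,\Phi(h,Z\sqrt{2h})$, where
\begin{equation*}
    \Phi(h,w)=\log\int\exp\big(w\cdot\bx+h\cdot(2\bx^\T X-\bx^\T\bx)\big)
    \,\mathrm{d}P_1(\bx).
\end{equation*}
Each partial derivative of $\Phi$ of positive order is a joint cumulant of
bounded variables, so it is bounded uniformly in $(h,w,X)$. Let $g$ be $\Phi$
or a linear combination of such derivatives. For $h\in S^D_{++}$ and
$a\in S^D$, let $\dot\sigma$ be the derivative of $\sigma=\sqrt{2h}$ in the
direction $a$. It satisfies $\dot\sigma\sigma+\sigma\dot\sigma=2a$. Gaussian
integration by parts and the symmetry of $\nabla_w^2g$ give
\begin{align*}
    a\cdot\nabla_h\big[\E\,g(h,Z\sqrt{2h})\big]
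    &=\E\big[a\cdot\nabla_hg+(Z\dot\sigma)\cdot\nabla_wg\big]\\
    &=\E\big[a\cdot\nabla_hg+(\dot\sigma\sigma)\cdot\nabla_w^2g\big]
    =\E\big[a\cdot(\nabla_h+\nabla_w^2)g\big],
\end{align*}
with the derivatives of $g$ evaluated at $(h,Z\sigma)$. Applying this three
times, we see that the derivatives of $\psi$ of orders one, two, and three are
bounded on the convex set $S^D_{++}$. Thus $\nabla\psi$ and $\nabla^2\psi$ are
bounded and Lipschitz there, and they extend continuously to $S^D_+$. The
first-order Taylor expansions of $\psi$ and $\nabla\psi$ between
$h,h'\in S^D_{++}$ have remainders at most $C|h'-h|^2$, for a fixed $C$. By
continuity, the same bounds hold for $h,h'\in S^D_+$, which
proves~\eqref{e.psi}.
\end{proof}

From now on, we assume (H1)--(H3) and~\eqref{e.psi}, and we set
\begin{equation*}
    V=\nabla\sH\circ\nabla\psi,\qquad\Omega=[0,L^{-1})\times S^D_+.
\end{equation*}
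Since $\sH$ is a polynomial, $V$ is bounded and differentiable on $S^D_+$, and
its Lipschitz constant $L$ is finite. Also,
\begin{equation}\label{e.cone}
    \nabla\psi\text{ and }\nabla\sH\text{ map }S^D_+\text{ into }S^D_+.
\end{equation}
For $\nabla\psi$, this follows from Proposition~\ref{p.max}(c) at $t=0$ and
continuity. For $\nabla\sH$, note that if $a,q\in S^D_+$, then
$a\cdot\nabla\sH(q)=\sum_{j=1}^{\sfp}(AA^\T)\cdot
(q^{\otimes(j-1)}\otimes a\otimes q^{\otimes(\sfp-j)})$ is a sum of inner
products of positive semi-definite matrices, and is thus nonnegative.

\begin{lemma}\label{l.fixed}
For each $(t,h)\in\Omega$, the equation $y=h+tV(y)$ has exactly one solution
$y(t,h)$ in $S^D_+$. This solution is a differentiable function on $\Omega$.
\end{lemma}

\begin{proof}
By~\eqref{e.cone} and $tL<1$, the map $y\mapsto h+tV(y)$ is a contraction of
the closed set $S^D_+$. This gives the first claim. Write $y=y(t,h)$,
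$y'=y(t',h')$, and $\delta=|t'-t|+|h'-h|$. Then
\begin{equation*}
    y'-y-t\big(V(y')-V(y)\big)=h'-h+(t'-t)V(y').
\end{equation*}
The left side has norm at least $(1-tL)|y'-y|$, so $|y'-y|=O(\delta)$. Denoting
by $J$ the differential of $V$ at $y$, we deduce that
\begin{equation*}
    (\mathrm{Id}-tJ)(y'-y)=h'-h+(t'-t)V(y)+o(\delta).
\end{equation*}
It remains to see that $\mathrm{Id}-tJ$ is invertible, even if $y$ is on the
boundary. Write any $a\in S^D$ as $a_+-a_-$ with $a_\pm\in S^D_+$. Then
$Ja=\lim_{s\downarrow0}s^{-1}(V(y+sa_+)-V(y+sa_-))$ has norm at most $L|a|$,
and $tL<1$.
\end{proof}

\begin{proposition}\label{p.short}
Under {\rm(H1)--(H3)} and~\eqref{e.psi}, the function $f$ is twice
differentiable at every point of $\Omega$.
\end{proposition}

\begin{proof}
Let $(t,h)\in\Omega$ with $h\in S^D_{++}$, and let $q\in\cM(t,h)$. Take
$q'\in S^D_+$ with $\psi^*(q')<\infty$, and $s\in(0,1)$. Comparing $q$ with
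$q+s(q'-q)$ in~\eqref{e.hopf} and using the convexity of $\psi^*$, we get
\begin{equation*}
    s(q'-q)\cdot h+t\big(\sH(q+s(q'-q))-\sH(q)\big)
    \leq s\big(\psi^*(q')-\psi^*(q)\big).
\end{equation*}
Divide by $s$ and let $s\to0$. With $y=h+t\nabla\sH(q)$, the result reads
\begin{equation*}
    q'\cdot y-\psi^*(q')\leq q\cdot y-\psi^*(q).
\end{equation*}
Since $y\in S^D_{++}$ by~\eqref{e.cone}, this says that $q\in\cM(0,y)$, and
Proposition~\ref{p.max}(c) gives $q=\nabla\psi(y)$. Hence $y=h+tV(y)$, that is,
$y=y(t,h)$.

Define $q(t,h)=\nabla\psi(y(t,h))$ on $\Omega$. This function is differentiable
by~\eqref{e.psi} and Lemma~\ref{l.fixed}. We have just shown that
$q(t,h)\in\cM(t,h)$ when $h\in S^D_{++}$, and Proposition~\ref{p.max}(a)
extends this to all of $\Omega$. By Proposition~\ref{p.max}(b), $f$ is
differentiable on $\Omega$ with $(\partial_tf,\nabla_hf)=(\sH(q),q)$. The right
side is differentiable on $\Omega$, which completes the proof.
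\end{proof}

\end{document}
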